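\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\mask}{mask}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\reg}{reg}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Sset}{\mathcal S}
\newcommand{\Aset}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\Eh}{\widehat{\mathbb E}}
\newcommand{\Err}{\mathcal E}
\newcommand{\Ah}{\widehat A}
\newcommand{\Wh}{\widehat W}
\newcommand{\1}{\mathbf 1}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

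\title{Clip the Critic Too:\\ A Dichotomy for Advantage Clipped Policy Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Advantage Clipped Policy Optimization (ACPO) clips the product of the importance sampling (IS) ratio and a sampled advantage. Its convergence theory covers a different update, which rescales exact advantages. We show that the effect of clipping sampled advantages is decided by the critic. We classify all combinations of a clipping rule for the actor, a clipping rule for the critic and a GAE parameter. For an explicit list of matched combinations, an approximately stationary policy of a tabular MDP can be found in polynomial time. For every other combination, including ACPO, this is PPAD-hard at constant accuracy, however rarely the clip is active, and policy mirror descent can fail under every step-size schedule. We then clip the same temporal-difference error in both actor and critic. The resulting method converges for every constant step size. With the threshold placed on the product of importance weight and error, it attains the minimax rate for learning from off-policy data, up to a logarithm. The bound depends on a variance alone and involves no range of rewards or values. A common threshold on the error, or no threshold, makes the dependence on the confidence level exponentially worse.
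\end{abstract}

\section{Introduction}
Policy optimization reuses its rollouts, and clipping is the standard way to keep this reuse stable. PPO clips the IS ratio \citep{ppo}. \citet{acpo} observe that a sample enters the gradient through the product of the ratio and the advantage, and their method, ACPO, clips that product. They report faster training of language models and bound the second moment of the clipped gradient. They also prove convergence of policy mirror descent (PMD) when the exact advantage vector at each state is multiplied by a positive scalar.

That theorem does not reach the main new feature of ACPO. Rescaling an exact advantage preserves the ranking of the actions. The ratio clip of PPO preserves it too, because it is inactive when the current and rollout policies agree. The ACPO clip stays active there, and it acts on each random advantage before the average is taken. It is therefore unknown what ACPO optimizes, whether it can converge, and whether the product is the right quantity to clip.

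One might expect a small bias and nothing more, as in clipped stochastic gradient descent. Actor--critic methods behave differently. The critic determines which samples are clipped, and the clipped actor determines what the critic evaluates. If the two put different values on the same rare outcome, the states of a single MDP act as the players of a general-sum game. If they value it alike, the method is dynamic programming, and clipping the product becomes statistically optimal.

\subsection{Our Contribution}
\textbf{Dichotomy.} We determine exactly which combinations of actor rule, critic rule and GAE parameter have tractable stationary policies, assuming that PPAD is hard (Theorem~\ref{thm:dichotomy}). PPO is tractable. ACPO is PPAD-hard for every discount factor, GAE parameter and monotone critic rule. Every hard combination defeats PMD on a two-state MDP (Theorem~\ref{thm:cycle}). A least-squares critic can also multiply the clipping bias by the horizon (Proposition~\ref{prop:pump}).\\
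\textbf{Algorithm.} We give a PMD method whose actor and critic use the same clipped error. Its critic values increase monotonically to those of a clipped Bellman equation, for every constant step size (Theorem~\ref{thm:pmd}).\\
\textbf{Optimality.} The bias of this method has no explicit horizon factor. With product clipping, its off-policy error is governed by the second moment of the importance-weighted noise (Theorem~\ref{thm:stat}). The rate is minimax optimal up to a logarithm, and no common threshold on the advantage attains it (Theorem~\ref{thm:lower}). It extends the full-range sample complexity of \citet{li} to unbounded rewards and values.

\section{Preliminaries}
We consider a finite MDP with states $\Sset$, actions $\Aset$ and discount $\gamma\in(0,1)$, and we maximize reward. Action $a$ at state $s$ produces a random pair $(R,s')$ with $\E R^2<\infty$. Termination is a move to an absorbing state with reward and value zero. The functions $V^\pi,Q^\pi,V^*,Q^*$ have their usual meaning, and $\norm{\cdot}$ is the maximum norm. For $f\ge0$ on $\Sset\times\Aset$, put
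\[
M(f)=\max_{\pi,s}\E_\pi\Big[\sum_{t\ge0}\gamma^tf(s_t,a_t)\Bigm| s_0=s\Big],
\qquad
v(s,a)=\Var\big(R+\gamma V^*(s')\mid s,a\big).
\]
Thus $M(v)$ is the largest total noise that a policy can accumulate.

\subsection{Clipping Rules}
Given a critic $V$, the temporal-difference error and the generalized advantage estimate (GAE) with parameter $\lambda\in[0,1]$ \citep{gae} are
\[
\delta_t=R_t+\gamma V(s_{t+1})-V(s_t),\qquad \Ah=\sum_{t\ge0}(\gamma\lambda)^t\delta_t .
\]
A \emph{rule} is a function $\varphi:\mathbb R\to\mathbb R$ that equals the identity near $0$, satisfies $x\varphi(x)\ge0$, and is affine on each of finitely many nondegenerate intervals that partition $\mathbb R$. Its coefficients and breakpoints are rational. An \emph{actor rule} $\psi$ is, on each of the two half-lines, either the identity or bounded. A \emph{critic rule} $\chi$ is continuous and nondecreasing, so it is the derivative of a convex loss. The main examples are
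\[
\id(x)=x,\qquad \clip_\alpha(x)=\max\{-\alpha,\min\{x,\alpha\}\},\qquad \mask_\alpha(x)=x\1_{\{|x|\le\alpha\}}.
\]
Least squares corresponds to $\chi=\id$ and the Huber loss to $\chi=\clip_\alpha$. The actor and the critic receive the expected signals
\[
g^{\pi,V}(s,a)=\E_\pi[\psi(\Ah)\mid s_0=s,a_0=a],\qquad
c^{\pi,V}(s)=\E_\pi[\chi(\Ah)\mid s_0=s].
\]
Let $r$ denote the IS ratio. At $r=1$, the ACPO objective $\E[\clip_\alpha(r\Ah)]$ has gradient $\E[\mask_\alpha(\Ah)\nabla\log\pi]$. Hence ACPO has $\psi=\mask_\alpha$. PPO has $\psi=\id$, and truncating the gradient coefficient gives $\psi=\clip_\alpha$.

\subsection{Stationary Policies and Policy Mirror Descent}
Put $\gap^{\pi,V}(s)=\max_ag^{\pi,V}(s,a)-\ip{\pi(\cdot\mid s)}{g^{\pi,V}(s,\cdot)}$. A pair $(\pi,V)$ is \emph{$\epsilon$-stationary} if
\[
|c^{\pi,V}(s)|\le\epsilon\quad\text{and}\quad \gap^{\pi,V}(s)\le\epsilon\qquad\text{for all }s.
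\]
A policy is $\epsilon$-stationary if it belongs to such a pair. For $\epsilon=0$, the critic is fitted and the policy satisfies the first-order optimality condition of its own surrogate over the simplex. This notion does not depend on the optimizer or on the number of epochs. PMD with a fitted critic is the iteration
\begin{equation}\label{eq:pmd}
c^{\pi_k,V_k}=0,\qquad \pi_{k+1}(a\mid s)\propto\pi_k(a\mid s)\exp\big(\eta_kg^{\pi_k,V_k}(s,a)\big),
\end{equation}
started from the uniform policy.

\section{A Dichotomy for Advantage Clipping}\label{sec:dichotomy}
In this section $\gamma$ and $\lambda$ are fixed rationals. Each law of $(R,s')$ has finite support and rational data, with $|R|\le R_{\max}$. We call $(\psi,\chi,\lambda)$ \emph{matched} in the following three cases:
\[
\lambda=0\text{ and }\psi=\chi;\qquad
0<\lambda<1\text{ and }\psi=\chi=\id;\qquad
\lambda=1\text{ and }\psi=\id .
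\]

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Fix $\gamma\in(0,1)$, $\lambda\in[0,1]$, an actor rule $\psi$ and a critic rule $\chi$.
\begin{enumerate}
\item \textbf{Matched case.} An $\epsilon$-stationary policy can be computed in time polynomial in the size of the MDP and in $R_{\max}/\epsilon$.
\item \textbf{Unmatched case.} For every $p_0>0$ there is a constant $\epsilon>0$ for which computing an $\epsilon$-stationary policy is PPAD-hard. The hard MDPs have two actions, rewards bounded by a constant, and at least one $\epsilon$-stationary pair. At every such pair, the rules alter $\Ah$ with probability at most $p_0$.
\end{enumerate}
\end{theorem}

The mask is neither the identity nor a critic rule, so ACPO is always unmatched. An unclipped actor with a Huber critic is unmatched whenever $\lambda<1$. Two clips with different thresholds are also unmatched, however close the thresholds are.

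The proof, in Appendix~\ref{app:dichotomy}, gives each state an action with a rare large reward. A small compensating reward makes the actor at that state indifferent to it. The action still shifts the signal at the preceding states. Each state can therefore send a message at no cost to itself, and these messages implement any two-action polymatrix game. The same construction gives an unconditional result on the dynamics.

\begin{theorem}[No step-size schedule helps]\label{thm:cycle}
For every unmatched triple there are an MDP with two nonterminal states and two actions, and an $\epsilon>0$, with the following property. An $\epsilon$-stationary policy exists, but for every sequence $\eta_k\ge0$, no iterate of \eqref{eq:pmd} is $\epsilon$-stationary.
\end{theorem}

The step sizes may be adaptive, so global gradient-norm clipping is covered. A mismatch also costs return when the stationary policy is easy to find.

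\begin{proposition}[A least-squares critic amplifies the bias]\label{prop:pump}
Let $\lambda=0$, $\chi=\id$, $\psi\in\{\mask_\alpha,\clip_\alpha\}$, and let $0<\sigma\le\alpha$ be rational. There is an acyclic MDP with deterministic transitions and $M(v)=\sigma^2$ whose only $0$-stationary policy $\pi$ is its worst policy, and
\[
\norm{V^*-V^\pi}\ge\frac{\sigma^2}{20\,\alpha(1-\gamma)} .
\]
\end{proposition}

\begin{remark}
Multi-step estimates remain available if the errors are clipped before they are summed. Suppose that actor and critic both use $\sum_t(\gamma\lambda)^t\clip_\alpha(\delta_t)$. The critic equation becomes $(I-\gamma\lambda P^\pi)^{-1}c=0$, where $P^\pi$ is the transition matrix and $c$ is the one-step critic signal. So $c=0$, the terms with $t\ge1$ have conditional mean zero, and the actor signal is that of the matched triple $(\clip_\alpha,\clip_\alpha,0)$.
\end{remark}

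\section{Policy Mirror Descent with a Clipped Critic}\label{sec:alg}
By Theorem~\ref{thm:dichotomy}, a clipped actor is tractable only if the critic applies the same rule to the same one-step error. We study this design on a fixed batch of off-policy data. Rewards now need only have finite variance, and a terminal state is treated like any other state.

We have $n(s,a)$ independent samples of $(R,s')$ at each pair, independent across pairs. The counts are fixed and may be very unequal. Let $\Eh_{s,a}$ denote the empirical average. We allow $n(s,a)=\infty$, meaning the true expectation. Given thresholds $\alpha(s,a)>0$, define
\begin{equation}\label{eq:G}
G_{s,a}(V,y)=\Eh_{s,a}\big[\clip_{\alpha(s,a)}(R+\gamma V(s')-y)\big].
\end{equation}
This is nondecreasing in $V$, and continuous and nonincreasing in $y$ with a change of sign. Put
\[
(T^\pi V)(s)=\min\Big\{y:\sum_a\pi(a\mid s)G_{s,a}(V,y)\le0\Big\},\qquad
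(TV)(s)=\max_a\min\{y:G_{s,a}(V,y)\le0\}.
\]
Both maps are monotone, and adding a constant $b$ to $V$ adds $\gamma b$ to the image. Hence both are $\gamma$-contractions. Let $W^\pi$ and $\Wh$ be their fixed points. Since $T^\pi\le T$, we have $W^\pi\le\Wh$.

\begin{algorithm}[ht]
\caption{PMD with a clipped actor and a clipped critic}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} thresholds $\alpha(s,a)$, step size $\eta>0$, uniform policy $\pi_0$.
\For{$k=0,1,\ldots$}
\State Critic: $V_k=W^{\pi_k}$ and $g_k(s,a)=G_{s,a}(V_k,V_k(s))$.
\State Actor: $\pi_{k+1}(a\mid s)\propto\pi_k(a\mid s)\exp(\eta g_k(s,a))$.
\EndFor
\end{algorithmic}
\end{algorithm}

For $e\ge0$, call a policy \emph{$e$-admissible} if $G_{s,a}(\Wh,\Wh(s)-e)\ge0$ whenever it plays $a$ at $s$ with positive probability.

\begin{theorem}[Convergence]\label{thm:pmd}
For every $\eta>0$, the values $V_k$ of Algorithm~\ref{alg} are nondecreasing and converge to $\Wh$. Every limit point of $(\pi_k)$ is $0$-admissible. For all $s$, $a$ and $N\ge1$,
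\[
\frac1N\sum_{k<N}g_k(s,a)\le\frac1N\Big[\frac{\log|\Aset|}{\eta}+\Wh(s)-V_0(s)\Big].
\]
\end{theorem}

One can also iterate $T$, which converges at rate $\gamma^k$. Once $\norm{V-\Wh}\le e/2$, the maximizing actions in $TV$ form an $e$-admissible policy.

\section{Optimality of Clipping the Product}
We call the choice $\alpha(s,a)=\tau n(s,a)$ \emph{product clipping}. To see why, let $n(s)=\sum_an(s,a)$. The IS ratio of playing $a$, relative to the empirical behavior policy, is $r_i=\1_{\{a_i=a\}}n(s)/n(s,a)$. Then
\[
G_{s,a}(V,V(s))=\frac1{n(s)}\sum_{i:\,s_i=s}\clip_{\tau n(s)}(r_i\delta_i).
\]
This is the ACPO objective at $s$, evaluated at action $a$, with a threshold proportional to the number of visits to $s$. The actor of Algorithm~\ref{alg} uses these values in place of the masked gradient, and the critic sets their policy average to zero.

\begin{theorem}[Return of the clipped solution]\label{thm:stat}
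Let $\beta\in(0,1)$ and define
\[
\iota=\log\frac{40|\Sset||\Aset|}{(1-\gamma)\beta},\qquad
\kappa(s,a)=\frac{v(s,a)}{\alpha(s,a)}+\frac{\alpha(s,a)\,\iota}{n(s,a)} .
\]
Suppose that $\Err>0$ satisfies $M(\kappa)\le\Err\le\min_{s,a}\alpha(s,a)/512$. With probability at least $1-\beta$, every $(1-\gamma)\Err$-admissible policy $\pi$ has $\norm{V^*-V^\pi}\le42\,\Err$. In particular:
\begin{enumerate}
\item \textbf{Exact expectations.} Let $n=\infty$ and $\sigma>0$ with $M(v)\le\sigma^2$. For a common threshold $\alpha\ge23\sigma$ and $\Err=\sigma^2/\alpha$,
\[
\norm{V^*-V^\pi}\le42\,\sigma^2/\alpha .
\]
\item \textbf{Product clipping.} Let $\nu>0$ with $M(v/n)\le\nu^2$, and let all counts be finite and at least $1024\,\iota/(1-\gamma)$. For $\tau=\nu\sqrt{(1-\gamma)/\iota}$ and $\Err=2\tau\iota/(1-\gamma)$,
\[
\norm{V^*-V^\pi}\le84\,\nu\sqrt{\frac{\iota}{1-\gamma}} .
\]
\end{enumerate}
\end{theorem}

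Part 1 removes the factor $1/(1-\gamma)$ of Proposition~\ref{prop:pump}. In part 2, neither the error nor the required number of samples depends on the range of the rewards or of $V^*$. For rewards in $[0,1]$ we have $M(v)\le7/(1-\gamma)^2$ by Lemma~\ref{lem:concave}. Equal counts $n\gtrsim\iota/(1-\gamma)$ then give the error $O\big(\sqrt{\iota/((1-\gamma)^3n)}\big)$ of \citet{li} as a special case.

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix $\nu>0$, $\beta\in(0,1/4)$ and finite counts $n_1,n_2\ge1$. Consider MDPs with one state, two actions and $M(v/n)\le\nu^2$.
\begin{enumerate}
\item \textbf{Any method.} For every learning algorithm there is such an MDP on which, with probability at least $\beta$, its policy loses at least
\[
\nu\sqrt{\frac{\log(1/(4\beta))}{8(1-\gamma)}} .
\]
\item \textbf{A common threshold.} Suppose that $n_2\ge4n_1/\beta$. For every common threshold $\alpha\in(0,\infty]$ there is such an MDP on which, with probability at least $\beta$, every $0$-admissible policy loses
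\[
\nu\sqrt{\frac{1/\beta}{8(1-\gamma)}} .
\]
\end{enumerate}
\end{theorem}

The case $\alpha=\infty$ is ordinary planning in the empirical MDP, whose solutions are the stationary policies of PPO on that MDP. Leaving the advantage unclipped, or clipping it without regard to its importance weight, thus replaces $\log(1/\beta)$ by $1/\beta$.

\section{Related Work}
\paragraph{Clipping Mechanisms.}
Our questions come from \citet{acpo}. Their theorems concern rescaled exact advantages, and our results do not contradict them. Recent convergence analyses of PPO treat the ratio clip \citep{doering,su}. \citet{koloskova} identify a bias of order $\sigma^2/\alpha$ for clipped stochastic gradient descent. Transformations of the product of importance weight and cost appear in off-policy bandit learning \citep{sakhi}.

\paragraph{Mirror Descent and Nonlinear Temporal Differences.}
Applying a monotone function to the error in Q-learning gives a risk-sensitive Bellman equation \citep{mihatsch,shen}, and our contraction $T$ is of this known kind. Theorem~\ref{thm:pmd} combines it with the log-partition argument of \citet{agarwal}. See \citet{lan} for PMD in general. These analyses have no separate rules for actor and critic.

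\paragraph{Equilibrium Computation.}
We reduce from the polymatrix games of \citet{rubinstein}. Stationary equilibria of multi-player stochastic games are known to be PPAD-hard \citep{dgz}. Here there is one agent and one reward, and the conflict comes from the learning rule. The divergence argument for Theorem~\ref{thm:cycle} adapts that of \citet{bailey}.

\paragraph{Sample Complexity and Heavy Tails.}
Minimax rates for bounded rewards are due to \citet{azar}, \citet{aky} and \citet{li}. See also \citet{zurek}. We use the total-variance idea of the first paper and the leave-one-out idea of the second. Our concentration lemma, and the example against the sample mean, follow \citet{catoni}. Heavy-tailed regret bounds such as those of \citet{zhuang} and \citet{cassel} assume bounds on raw reward moments or on expected returns. We know of no earlier minimax guarantee for policy learning that depends on the variance $v$ alone.

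\section{Conclusion}
Clipping sampled advantages can turn a single-agent MDP into a general-sum game. Among the rules considered, a clipped actor avoids this exactly when the critic clips the same one-step error in the same way. With that change, the proposal to clip the product of ratio and advantage is optimal up to a logarithm. Our results are for tabular policies with a critic, and the optimal threshold uses an upper bound on $M(v/n)$. The PPAD-hard instances have cycles and random rewards, so the hardness result does not cover deterministic token trees or critic-free group methods.

\begin{center}{\LARGE\bfseries Appendix}\end{center}
\appendix

Appendices~\ref{app:dichotomy} and~\ref{app:pump} prove the results of Section~\ref{sec:dichotomy}. Appendix~\ref{app:pmd} proves convergence of Algorithm~\ref{alg}. Appendices~\ref{app:stat} and~\ref{app:lower} contain the statistical upper and lower bounds.

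\section{Proof of Theorems~\ref{thm:dichotomy} and~\ref{thm:cycle}}\label{app:dichotomy}
\subsection{Notation}
Rearranging the definition of $\Ah$, with $0^0=1$, gives
\begin{equation}\label{eq:return}
\Ah=\sum_{t\ge0}(\gamma\lambda)^t\big[R_t+\gamma(1-\lambda)V(s_{t+1})\big]-V(s_0).
\end{equation}
The weights of the terms $V(s_{t+1})$ sum to $\gamma(1-\lambda)/(1-\gamma\lambda)\le\gamma$. The \emph{defect} of the triple $(\psi,\chi,\lambda)$ is
\[
\Phi(x)=\psi(\gamma\lambda x)+\gamma(1-\lambda)\chi(x)-\gamma\psi(x).
\]
A \emph{game} is a family of affine functions on $[0,1]^m$,
\[
L_i(z)=b_i+\sum_jw_{ij}z_j,\qquad |b_i|\le1,\quad\sum_j|w_{ij}|\le1 .
\]
Here $z_i$ is the probability that player $i$ takes action $1$, and $L_i$ is the gain of action $1$ over action $0$. We allow $w_{ii}\ne0$. The regret of player $i$ is $\reg_i(z)=\max_{y\in[0,1]}(y-z_i)L_i(z)$.

\citet[Theorem~1 of the arXiv version]{rubinstein} proves that, for some constant accuracy, finding an approximate Nash equilibrium of a degree-three polymatrix game with two actions per player is PPAD-complete. After dividing the payoffs by a constant, this gives an $\epsilon_*>0$ such that finding $z$ with $\max_i\reg_i(z)\le\epsilon_*$ is PPAD-hard.

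\subsection{Useful lemmas}
\begin{lemma}[A fitted critic exists]\label{lem:exists}
For every $\pi$ there is a $V$ with $c^{\pi,V}=0$.
\end{lemma}
\begin{proof}
Let $B=R_{\max}/(1-\gamma)$. If $\norm V\le B$, the sum in \eqref{eq:return} lies in $[-B,B]$. So $c^{\pi,V}(s)\le0$ when $V(s)=B$, and $c^{\pi,V}(s)\ge0$ when $V(s)=-B$. The map $V\mapsto c^{\pi,V}$ is continuous, and the Poincar\'e--Miranda theorem gives a zero.
\end{proof}

\begin{lemma}[Unmatched triples have a defect]\label{lem:defect}
If the triple is unmatched, there is a rational $x$ such that $\Phi(x)\ne0$ and none of the points $(\gamma\lambda)^tx$, $t\ge0$, is a breakpoint of $\psi$ or $\chi$.
\end{lemma}
\begin{proof}
The function $\Phi$ is affine between finitely many points. Since $0$ is not a breakpoint, the second requirement excludes only finitely many $x$ in each bounded interval. It is enough to show that the triple is matched if $\Phi$ vanishes outside a finite set. Two rules that agree outside a countable set, one of which is continuous, agree everywhere.

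If $\lambda=0$, then $\Phi=\gamma(\chi-\psi)$, so $\psi=\chi$. If $\lambda=1$, then outside a countable set $\psi(x)=\gamma^{-t}\psi(\gamma^tx)$ for all $t$. Taking $t$ large gives $\psi=\id$.

Let $0<\lambda<1$. If $\psi$ is bounded on the positive half-line, it eventually equals a constant $b\ge0$. Then $\Phi(x)=(1-\gamma)b+\gamma(1-\lambda)\chi(x)>0$ for all large $x$, a contradiction. So $\psi$ is the identity on that half-line, and by symmetry on the other. Now $\Phi=\gamma(1-\lambda)(\chi-\id)$, so $\chi=\id$.
\end{proof}

Fix such an $x$. Put $\phi=|\Phi(x)|$ and let $\varsigma$ be the sign of $\Phi(x)$. Given a game and a small rational $p\in(0,1/2]$, define
\[
\rho_i=p^2\big(p\phi b_i-\psi(x)\big),\qquad
q_{i1j}=p\max\{\varsigma w_{ij},0\},\qquad q_{i0j}=p\max\{-\varsigma w_{ij},0\}.
\]
The MDP has nonterminal states $1,\dots,m$. Action $a\in\{0,1\}$ at state $i$ has these outcomes:
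\begin{itemize}
\item with probability $ap^2$, reward $x$ and termination (an \emph{outlier});
\item with probability $q_{iaj}$, reward $a\rho_i$ and a move to state $j$;
\item otherwise, reward $a\rho_i$ and termination.
\end{itemize}
We identify a policy with the vector $z_i=\pi(1\mid i)$. In the rest of this appendix, $C$ and all implied constants depend only on $\psi,\chi,\gamma,\lambda,x$. They do not depend on the game.

\begin{lemma}[Simulation]\label{lem:sim}
For all small enough $p$, uniformly over games, every pair with $\norm{c^{\pi,V}}\le p^3$ satisfies
\[
\big|g^{\pi,V}(i,1)-g^{\pi,V}(i,0)-p^3\phi L_i(z)\big|\le Cp^4,\qquad
\big|\gap^{\pi,V}(i)-p^3\phi\reg_i(z)\big|\le Cp^4 .
\]
Moreover, the rules alter $\Ah$ with probability at most $2p^2$.
\end{lemma}
\begin{proof}
Let $t^*$ be the time of the outlier, with $t^*=\infty$ if there is none. Each step continues the episode with probability at most $p$. From any initial pair we thus have $\Pr(t^*=t)\le p^{t+2}$ and $\Pr(t^*<\infty)\le2p^2$. Let $Y$ be the sum in \eqref{eq:return} with the outlier reward replaced by zero. Then
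\[
\Ah=(\gamma\lambda)^{t^*}x\,\1_{\{t^*<\infty\}}+Y-V(s_0),\qquad |Y|\le C_1p^2+\gamma\norm V
\]
for a constant $C_1$.

\emph{The critic is small.} Suppose that $V(i)=\norm V$; the case $V(i)=-\norm V$ is symmetric. Put $y=(1-\gamma)\norm V-C_1p^2$, so that $Y-V(i)\le-y$. If $y>0$, monotonicity of $\chi$ gives
\[
-p^3\le c^{\pi,V}(i)\le(1-2p^2)\chi(-y)+2p^2\chi(|x|).
\]
So $\chi(-y)\ge-O(p^2)$. Since $\chi$ is nondecreasing and equals the identity near $0$, we get $y=O(p^2)$. Hence $\norm V=O(p^2)$, and $Y-V(s_0)=O(p^2)$ on every trajectory.

\emph{Expansion of the signals.} Let $\varphi\in\{\psi,\chi\}$. Without an outlier, $\varphi(\Ah)=\Ah=Y-V(s_0)$, which proves the last claim. The points $(\gamma\lambda)^tx$ tend to $0$ and avoid the breakpoints, so they stay a positive distance from them. With an outlier we therefore have $\varphi(\Ah)=\varphi((\gamma\lambda)^{t^*}x)+O(p^2)$. Given $(i,a)$, the events $t^*=0$, $t^*=1$ and $2\le t^*<\infty$ have probabilities $ap^2$, $p^2\sum_jq_{iaj}z_j$ and $O(p^4)$. Thus
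\begin{equation}\label{eq:expand}
\E[\varphi(\Ah)\mid i,a]=\E[Y\mid i,a]-V(i)+ap^2\varphi(x)+p^2\varphi(\gamma\lambda x)\sum_jq_{iaj}z_j+O(p^4).
\end{equation}
Conditioning on the first step gives
\begin{equation}\label{eq:Y}
\E[Y\mid i,a]=a\rho_i+\gamma\sum_jq_{iaj}\big((1-\lambda)V(j)+\lambda\E[Y\mid j]\big)+O(p^4).
\end{equation}
The sum in \eqref{eq:Y} is $O(p^3)$, so
\[
\E[Y\mid j]=-p^2z_j\psi(x)+O(p^3).
\]
Averaging \eqref{eq:expand} over the action with $\varphi=\chi$, and using $|c^{\pi,V}(j)|\le p^3$, yields
\[
V(j)=p^2z_j\big(\chi(x)-\psi(x)\big)+O(p^3).
\]
Insert these two formulas in \eqref{eq:Y}, and use \eqref{eq:expand} with $\varphi=\psi$. The coefficient of $p^2q_{iaj}z_j$ is
\[
\gamma(1-\lambda)\big(\chi(x)-\psi(x)\big)-\gamma\lambda\psi(x)+\psi(\gamma\lambda x)=\Phi(x).
\]
Since $\rho_i+p^2\psi(x)=p^3\phi b_i$ and $\sum_jq_{iaj}\le p$, we obtain
\[
g^{\pi,V}(i,a)=ap^3\phi b_i-V(i)+p^2\Phi(x)\sum_jq_{iaj}z_j+O(p^4).
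\]
The first inequality follows from $q_{i1j}-q_{i0j}=p\varsigma w_{ij}$. The second follows from the first, because $\gap^{\pi,V}(i)=\max_{y\in[0,1]}(y-z_i)\big(g^{\pi,V}(i,1)-g^{\pi,V}(i,0)\big)$.
\end{proof}

\subsection{Proofs of the theorems}
\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
\textbf{Matched case.} If $\psi=\chi=\id$, the fitted critic is $V^\pi$ and $g=Q^\pi-V^\pi$. If $\psi=\id$ and $\lambda=1$, then $g=Q^\pi-V$ for every $V$, and a fitted critic exists by Lemma~\ref{lem:exists}. In both cases the $0$-stationary policies are the optimal policies, and linear programming finds one.

It remains to treat $\lambda=0$ and $\psi=\chi$. Let $K$ be the largest slope of $\psi$, let $B=R_{\max}/(1-\gamma)$, and define
\[
(UV)(s)=V(s)+K^{-1}\max_a\E\big[\psi(R+\gamma V(s')-V(s))\mid s,a\big].
\]
The map $U$ is monotone, $U(-B\1)\ge-B\1$ and $U(B\1)\le B\1$. Its iterates from $-B\1$ are thus nondecreasing and at most $B\1$. The residuals $K(UV-V)$ are nonnegative, and their sum over all states and iterations is at most $2KB|\Sset|$. Within $1+2KB|\Sset|/\epsilon$ iterations we reach a $V$ whose residuals are all at most $\epsilon$. The maximizing policy has gap $0$ and critic signal in $[0,\epsilon]$. Each iteration multiplies a common denominator by a fixed integer of polynomial length, so the bit complexity is polynomial.

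\textbf{Unmatched case.} Fix a constant $p$ small enough for Lemma~\ref{lem:sim}, with $Cp\le1$, $2p^2\le p_0$ and $2Cp/\phi\le\epsilon_*$. Put $\epsilon=Cp^4\le p^3$. The MDP is built from the game in polynomial time. By Lemmas~\ref{lem:exists} and~\ref{lem:sim}, any exact Nash equilibrium is an $\epsilon$-stationary policy, so one exists. Conversely, Lemma~\ref{lem:sim} shows that every $\epsilon$-stationary policy has $\reg_i(z)\le2Cp/\phi\le\epsilon_*$ for all $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
Let $z^*=(\frac14,\frac14)$ and $d=z-z^*$, and write $|\cdot|$ for the Euclidean norm. Use the game
\[
L_1=\tfrac12d_2+\tfrac1{16}d_1,\qquad L_2=-\tfrac12d_1+\tfrac1{16}d_2 .
\]
It satisfies $\ip dL=|d|^2/16$ and $|L|\ge|d|/2$. For $d\ne0$, the point $y=z^*+L/(4|L|)$ lies in $[0,1]^2$. Since $|d|\le3\sqrt2/4$,
\begin{equation}\label{eq:reg}
\reg_1(z)+\reg_2(z)\ge\ip{y-z}{L}=\frac{|L|}4-\frac{|d|^2}{16}\ge\frac{|d|}{20}.
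\end{equation}

Let $\omega_i=\log(z_i/(1-z_i))$ and $H(\omega)=\sum_i\KL(\mathrm{Ber}(\frac14)\,\|\,\mathrm{Ber}(z_i))$. The function $H$ is convex in $\omega$, with gradient $d$. It vanishes at $z=z^*$ and $H(0)>0$. So there is an absolute constant $d_0>0$ such that $H(\omega)\ge H(0)$ implies $|d|\ge d_0$.

By Lemma~\ref{lem:sim}, a step of \eqref{eq:pmd} has the form $\omega'=\omega+\eta_kp^3\phi\,(L+O(p))$. If $H(\omega)\ge H(0)$ and $p$ is small, convexity gives
\[
H(\omega')-H(\omega)\ge\eta_kp^3\phi\,\big(|d|^2/16-O(p)|d|\big)\ge0 .
\]
The iteration starts at $\omega=0$, so $|d|\ge d_0$ at every iterate. Put $\epsilon=p^3\min\{1,\phi d_0/80\}$. At any iterate, and for any $V$ with $\norm{c^{\pi,V}}\le\epsilon$, Lemma~\ref{lem:sim} and \eqref{eq:reg} give a state with gap at least $p^3\phi d_0/40-Cp^4$. This exceeds $\epsilon$ for small $p$. The policy $z^*$ has $L=0$, so with a fitted critic its gap is at most $Cp^4\le\epsilon$.
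\end{proof}

\section{Proof of Proposition~\ref{prop:pump}}\label{app:pump}
Let $p=\sigma^2/(9\alpha^2+\sigma^2)$, so that $\sigma^2/(10\alpha^2)\le p\le1/10$. Let $\zeta$ equal $-3\alpha$ with probability $p$ and $3\alpha p/(1-p)$ otherwise. It has mean $0$ and variance $\sigma^2$. Choose $m$ with $\gamma^m\le1/2$, and put $\ell_0=0$ and $\ell_j=\gamma\ell_{j-1}+\alpha p$.

The states are $0,\dots,m$, and $0$ is terminal. At state $j\ge1$, the action \emph{go} moves to $j-1$ with reward $0$. The action \emph{quit} terminates with reward $\zeta-\ell_j$. Then $V^*=0$ and $M(v)=\sigma^2$. Always quitting is the worst policy, because $\ell_j>\gamma\ell_{j-1}$.

The fitted critic is $V^\pi$. Suppose that $V^\pi(j-1)=-\ell_{j-1}$, which holds for $j=1$. Let $z$ be the probability of quitting at $j$. Then $V^\pi(j)=-\gamma\ell_{j-1}-z\alpha p$. The error of \emph{go} is $z\alpha p$, which is not altered by $\psi$. The error of \emph{quit} is $\zeta-(1-z)\alpha p$. It is altered only when $\zeta=-3\alpha$, and its image is then at least $-\alpha$. Hence
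\[
g(j,\mathrm{quit})\ge3\alpha p-(1-z)\alpha p-\alpha p=g(j,\mathrm{go})+\alpha p .
\]
The gap at $j$ vanishes if and only if $z=1$, and then $V^\pi(j)=-\ell_j$. By induction, always quitting is the only $0$-stationary policy. Its loss at state $m$ is
\[
\ell_m=\alpha p\,\frac{1-\gamma^m}{1-\gamma}\ge\frac{\sigma^2}{20\,\alpha(1-\gamma)}.\tag*{$\square$}
\]

\section{Proof of Theorem~\ref{thm:pmd}}\label{app:pmd}
Fix a state $s$ and omit it from $\pi_k$ and $g_k$. The critic equation gives $\ip{\pi_k}{g_k}=0$. With $Z_k=\sum_a\pi_k(a)e^{\eta g_k(a)}\ge1$, we have
\begin{equation}\label{eq:gibbs}
\eta\ip{\pi_{k+1}}{g_k}=\log Z_k+\KL(\pi_{k+1}\|\pi_k).
\end{equation}
If $g_k=0$ at $s$, the policy does not change there and $(T^{\pi_{k+1}}V_k)(s)=V_k(s)$. Otherwise $Z_k>1$, since $\pi_k$ has full support. Then $\ip{\pi_{k+1}}{g_k}>0$ and $(T^{\pi_{k+1}}V_k)(s)>V_k(s)$. So $T^{\pi_{k+1}}V_k\ge V_k$, and iterating this monotone contraction gives $V_{k+1}\ge V_k$.

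The function \eqref{eq:G} is nondecreasing in $V$ and $1$-Lipschitz in $y$. Therefore
\[
g_{k+1}(a)\ge g_k(a)-\big(V_{k+1}(s)-V_k(s)\big).
\]
Averaging under $\pi_{k+1}$ and using \eqref{eq:gibbs} gives $\log Z_k\le\eta(V_{k+1}(s)-V_k(s))$. Since $V_N\le\Wh$,
\[
0\ge\log\pi_N(a)\ge-\log|\Aset|+\eta\sum_{k<N}g_k(a)-\eta\big(\Wh(s)-V_0(s)\big),
\]
which is the stated inequality.

The values converge to some $V_\infty\le\Wh$. Then $g_k(s,a)$ converges to $G_{s,a}(V_\infty,V_\infty(s))$, and the inequality shows that this limit is nonpositive. Thus $TV_\infty\le V_\infty$, which implies $\Wh\le V_\infty$. Under any limit point of $(\pi_k)$, the nonpositive numbers $G_{s,a}(\Wh,\Wh(s))$ have average zero. So they vanish on its support. \qed

\section{Proof of Theorem~\ref{thm:stat}}\label{app:stat}
\subsection{Notation}
For $f:\Sset\to\mathbb R$, let $P_{s,a}f$ and $\Var_{s,a}(f)$ be the true mean and variance of $f(s')$. Put $Q_V(s,a)=\E[R+\gamma V(s')\mid s,a]$, and define
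\[
e=(1-\gamma)\Err,\qquad \alpha_0=512\,\Err,\qquad \bar\kappa=4\kappa+e,\qquad
b_V(s,a)=\bar\kappa(s,a)+\frac{4\gamma^2}{\alpha_0}\Var_{s,a}(V-V^*).
\]
Then $M(\bar\kappa)\le5\Err$, and in particular $\bar\kappa\le5\Err$ pointwise. We call $V$ \emph{accurate} at $(s,a)$ if
\[
G_{s,a}\big(V,Q_V(s,a)+b_V(s,a)\big)<0<G_{s,a}\big(V,Q_V(s,a)-b_V(s,a)\big).
\]

\subsection{Useful lemmas}
\begin{lemma}[Concentration]\label{lem:conc}
A fixed $V$ with $\norm{V-V^*}\le9\Err$ is accurate at a given pair with probability at least $1-2\exp(-\iota)$.
\end{lemma}
\begin{proof}
Omit $(s,a)$ and write $b=b_V>0$. The variance $w$ of $R+\gamma V(s')$ is at most $2v+2\gamma^2\Var(V-V^*)$. Hence
\[
\frac w\alpha+\frac{\alpha\iota}n\le\frac b2,\qquad b\le5\Err+\frac{324\,\Err^2}{\alpha_0}\le\frac\alpha4 .
\]
Let $X=R+\gamma V(s')-Q_V-b$. For every real $y$ we have $\exp(\clip_1(y))\le1+y+y^2$. So
\[
\E\exp\big(\clip_\alpha(X)/\alpha\big)\le\exp\big(\E X/\alpha+\E X^2/\alpha^2\big).
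\]
By independence and Markov's inequality, with probability at least $1-\exp(-\iota)$,
\[
\Eh\clip_\alpha(X)\le-b+\frac{w+b^2}\alpha+\frac{\alpha\iota}n\le-\frac b4<0 .
\]
If $n=\infty$, this holds surely because $\clip_\alpha(X)\le X+X^2/\alpha$. The other inequality is symmetric.
\end{proof}

\begin{lemma}[Concave correction]\label{lem:concave}
Let $F>0$, $h_F(y)=2y-y^2/(2F)$ and $f:\Sset\to[0,F]$. For each $(s,a)$ there is a $\theta\in[1,2]$ with
\[
h_F(f(s))-\gamma P_{s,a}h_F(f)\ge\theta\big(f(s)-\gamma P_{s,a}f\big)+\frac{\gamma}{2F}\Var_{s,a}(f).
\]
Consequently, rewards in $[0,1]$ give $M(v)\le7/(1-\gamma)^2$.
\end{lemma}
\begin{proof}
On $[0,F]$, the function $h_F$ is concave, has slopes in $[1,2]$ and takes values in $[0,3F/2]$. The mean value theorem gives $h_F(f(s))-h_F(\gamma Pf)=\theta(f(s)-\gamma Pf)$. Since $h_F(0)=0$,
\[
h_F(\gamma Pf)\ge\gamma h_F(Pf)=\gamma Ph_F(f)+\frac\gamma{2F}\Var(f).
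\]
This proves the inequality. For the last claim take $f=V^*$ and $F=1/(1-\gamma)$. Here $f(s)\ge\gamma P_{s,a}f$, so summing along any policy gives $M(\gamma\Var(V^*))\le3F^2$. Finally, $v\le\frac12+2\gamma\Var(V^*)$.
\end{proof}

\subsection{Proof of the theorem}
\textbf{Step 1: deterministic bounds on $\Wh$.}
Let $f$ be the optimal value function of the true MDP with reward $\bar\kappa$. Then $0\le f\le5\Err$ and $f(s)-\gamma P_{s,a}f\ge\bar\kappa(s,a)$ for all pairs. Put $u=h_{5\Err}(f)$, so that $0\le u\le8\Err$ and $\Var_{s,a}(u)\le4\Var_{s,a}(f)$. Lemma~\ref{lem:concave} gives
\begin{equation}\label{eq:u}
u(s)-\gamma P_{s,a}u\ge\bar\kappa(s,a)+\frac{\gamma}{40\,\Err}\Var_{s,a}(u)\ge b_{V^*\pm u}(s,a).
\end{equation}
The vectors $V^*\pm u$ do not depend on the data. Suppose that both are accurate at all pairs. By \eqref{eq:u} and $Q^*\le V^*$,
\[
T(V^*+u)(s)\le\max_a\big[Q^*(s,a)+\gamma P_{s,a}u+b_{V^*+u}(s,a)\big]\le V^*(s)+u(s).
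\]
Using an optimal action at $s$ gives $T(V^*-u)\ge V^*-u$ in the same way. Since $T$ is a monotone contraction, $V^*-u\le\Wh\le V^*+u$. Thus $D=\Wh-V^*$ satisfies $\norm D\le8\Err$.

\medskip\noindent\textbf{Step 2: leaving out one state.}
For a state $s$ and a number $y$, let $V^{s,y}$ be the fixed point of the contraction that equals $y$ at $s$ and $T$ at the other states. It does not depend on the samples drawn at $s$. Moreover, $\Wh=V^{s,\Wh(s)}$, and the contraction property gives $\norm{V^{s,y}-\Wh}\le|y-\Wh(s)|$.

Let $y$ range over the points $V^*(s)+je$ with integer $|j|\le8/(1-\gamma)$. There are at most $17/(1-\gamma)$ of them. Consider the event that $V^*\pm u$ are accurate at all pairs, and that each such $V^{s,y}$ within $9\Err$ of $V^*$ is accurate at $(s,a)$ for all $a$. We apply Lemma~\ref{lem:conc}, conditioning on the samples at the other states in the case of $V^{s,y}$. The event fails with probability at most
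\[
2\exp(-\iota)\,|\Sset||\Aset|\Big(2+\frac{17}{1-\gamma}\Big)\le\beta .
\]
We work on this event from now on.

Let $\pi$ be $e$-admissible and suppose that it plays $a$ at $s$. By Step 1, some grid point gives a vector $V'=V^{s,y}$ with $\norm{V'-\Wh}\le e$. It is within $9\Err$ of $V^*$, so it is accurate at $(s,a)$. Also
\[
G_{s,a}(V',\Wh(s)-2e)\ge G_{s,a}(\Wh,\Wh(s)-e)\ge0 .
\]
Accuracy therefore forces $\Wh(s)-2e\le Q_{V'}(s,a)+b_{V'}(s,a)$. We have $Q_{V'}\le Q_{\Wh}+e$, $\Var_{s,a}(V'-V^*)\le2\Var_{s,a}(D)+2e^2$ and $8e^2/\alpha_0\le e$. With $\kappa'=\bar\kappa+4e$, this gives
\begin{equation}\label{eq:resid}
\Wh(s)\le Q_{\Wh}(s,a)+\kappa'(s,a)+\frac{8\gamma^2}{\alpha_0}\Var_{s,a}(D),\qquad M(\kappa')\le9\Err .
\end{equation}

\medskip\noindent\textbf{Step 3: the true return.}
Put $\Delta(s,a)=V^*(s)-Q^*(s,a)\ge0$ and $\tilde f=8\Err-D\in[0,16\Err]$. On the support of $\pi$, inequality \eqref{eq:resid} implies
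\[
\tilde f(s)-\gamma P_{s,a}\tilde f\ge\gamma P_{s,a}D-D(s)\ge\Delta(s,a)-\kappa'(s,a)-\frac{8\gamma^2}{\alpha_0}\Var_{s,a}(\tilde f).
\]
Apply Lemma~\ref{lem:concave} with $h=h_{16\Err}$. Since $\theta\in[1,2]$ and $16/\alpha_0=1/(32\Err)$, the variance term of the lemma absorbs the one above. Hence
\[
h(\tilde f(s))-\gamma P_{s,a}h(\tilde f)\ge\Delta(s,a)-2\kappa'(s,a).
\]
Take discounted expectations along $\pi$. The left side telescopes, and we obtain
\[
V^*(s)-V^\pi(s)=\E_\pi\sum_{t\ge0}\gamma^t\Delta(s_t,a_t)\le h(\tilde f(s))+2M(\kappa')\le24\Err+18\Err=42\Err .
\]

\medskip\noindent\textbf{The two cases.}
In part 1, $M(\kappa)\le\sigma^2/\alpha=\Err$, and $\alpha\ge23\sigma$ gives $\alpha\ge512\Err$. In part 2, $\kappa=v/(\tau n)+\tau\iota$, so
\[
M(\kappa)\le\frac{\nu^2}\tau+\frac{\tau\iota}{1-\gamma}=\Err=2\nu\sqrt{\frac\iota{1-\gamma}} .
\]
The assumption on the counts is exactly $\tau n(s,a)\ge512\Err$. \qed

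\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Put $\varrho=\nu\sqrt{1-\gamma}$. With one state, $M(v/n)\le\nu^2$ means that the reward of action $a$ has variance at most $\varrho^2n_a$. Always playing an action whose mean is lower by $\Delta$ loses $\Delta/(1-\gamma)$.

\medskip\noindent\textbf{Part 1.}
Let $\Delta=\varrho\sqrt{\log(1/(4\beta))/2}$. Action 2 pays $0$. Action 1 pays a Gaussian reward with variance $\varrho^2n_1$ and mean $\Delta$ or $-\Delta$. The two laws $\mathbb P_\pm$ of the data have divergence $2\Delta^2/\varrho^2=\log(1/(4\beta))$. For the output policy $\pi$, the Bretagnolle--Huber inequality gives
\[
\mathbb P_+\big(\pi(1)\le\tfrac12\big)+\mathbb P_-\big(\pi(1)>\tfrac12\big)\ge\tfrac12\exp\big(-\KL(\mathbb P_+\|\mathbb P_-)\big)=2\beta .
\]
In one of the two MDPs, the loss is thus at least $\Delta/(2(1-\gamma))$ with probability at least $\beta$.

\medskip\noindent\textbf{Part 2.}
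Let $\Delta=\varrho/\sqrt{8\beta}$ and $x=2n_1\Delta$. One action will pay $0$ and the other will pay a reward $R$ with mean $-\Delta$. Suppose that $\Eh\clip_\alpha(R)>0$. The smallest root of $y\mapsto\Eh\clip_\alpha(R-y)$ is then positive and equals $(1-\gamma)\Wh$. The zero action has $G(\Wh,\Wh)<0$. So every $0$-admissible policy avoids it and loses $\Delta/(1-\gamma)$, which is the claimed amount. It remains to give this event probability at least $\beta$. Below, $B$ is a Bernoulli variable with mean $p$.

If $\alpha\ge x$, let action 1 pay $R=-\Delta+x(B-p)$ with $p=2\beta/n_1$. Its variance is at most $x^2p=\varrho^2n_1$. We have $xp=4\beta\Delta<\Delta$, so $|R|\le x$ and nothing is clipped. With probability at least $1-\exp(-2\beta)\ge\beta$, some sample has $B=1$. In that case
\[
\Eh\clip_\alpha(R)\ge-\Delta+x/n_1-xp=(1-4\beta)\Delta>0 .
\]

If $\alpha<x$, let action 2 pay $R=\Delta-2\Delta B/p$ with $p=1/(2\beta n_2)$. Its variance is at most $4\Delta^2/p=\varrho^2n_2$. By Markov's inequality, with probability at least $1/2$ the empirical frequency $\hat p$ of $B=1$ is at most $2p\le1/(4n_1)$. Since $\min\{\Delta,\alpha\}\ge\alpha/(2n_1)$, we then have
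\[
\Eh\clip_\alpha(R)\ge(1-\hat p)\frac{\alpha}{2n_1}-\hat p\,\alpha\ge\frac{\alpha}{8n_1}>0 .\tag*{$\square$}
\]

\end{document}
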